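# A Model-free Characterization of Permutation-equivariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms, including the Lasso and fully connected networks trained by Adam, are equivariant under permutations of the features. Sample lower bounds for such algorithms are known for particular targets. We characterize the price of this symmetry for every target, under any exchangeable feature distribution.

Give each partition of the $d$ features a cost equal to the logarithm of its multinomial coefficient. Let $\Delta_f(K)$ be the least squared error incurred by symmetrizing the target $f$ within the blocks of a partition of cost at most $K$. We prove that, for every $K$, the best equivariant risk with $n$ binary labels lies between $(1-Cn/K)\Delta_f(K)$ and $\Delta_f(K)+(4K+2)/n$, where $C$ is an absolute constant.

For noisy labels, we also determine the cumulative price of equivariance for every class, up to absolute constants. We then show that learning from $o(d)$ examples forces the target to be nearly symmetric outside a small set of features, and we extend the results to sign-symmetric algorithms. The main tool is a spectral gap theorem that applies to sets of permutations of any density.

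## 1 Introduction

Consider $n$ independent labeled examples with $d$ features. Many learning algorithms ignore the order in which the features are listed: if the columns of the data are permuted, the fitted predictor is permuted with them. This holds for $\ell_p$-regularized regression, and for fully connected networks trained from an i.i.d. initialization by SGD, AdaGrad or Adam (Li et al., 2021). Such algorithms are called *permutation-equivariant*.

Equivariance has a statistical price. Even an algorithm designed for one particular target must work out from the data which feature plays which role. This leads to the following question.

> *(∗) For an arbitrary target, how many examples does the best permutation-equivariant learner need, and which property of the target determines this number?*

There is an obvious way to lower the price. If the features fall into groups whose members are nearly interchangeable, the learner only has to find the groups. We answer (∗) by proving that, for exchangeable features, this is the only way. Whatever risk an equivariant learner attains with $n$ labels is matched, up to a factor $1+\eta$, by a grouping that can be specified with $O(n/\eta)$ bits.

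### 1.1 Motivation Behind Question (∗)

Equivariance is the standard tool for proving that convolutional networks need fewer examples than fully connected ones. Each separation of this kind concerns a chosen target, so it does not tell us which other targets are affected. An answer to (∗) does.

The question also concerns high-dimensional statistics. Sparsity and feature aggregation (Yan & Bien, 2021) are familiar sufficient conditions for learning from few examples. Most model classes are closed under relabeling of the features, and for these classes (∗) asks which structure is *necessary*.

### 1.2 Related Work

Ng (2004) derived sample lower bounds from rotation equivariance. Li et al. (2021) proved an $\Omega(d)$ bound against all permutation-equivariant learners for one texture task. They also showed that equivariant learning of a target amounts to learning its orbit. Mohamadi et al. (2024) use equivariance to study modular addition. Abbe and Boix-Adserà (2022) characterize efficient weak learning by noisy gradient descent, which is a computational question.

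General results express the risk on an orbit through its metric entropy (Benedek & Itai, 1991; Haussler & Opper, 1997). They do not say which targets have orbits of small entropy. For *exact* orbits, Chakraborty et al. (2012) showed that a Boolean function with polynomially many distinct relabelings is symmetric outside a bounded set of variables. These are the partially symmetric functions studied by Blais et al. (2015). The exact statement concerns subgroups of small index. The permutations that *nearly* fix a target do not form a subgroup.

The closest technical work is that of Keevash and Lifshitz (2023). They restrict a set of permutations to a coset of a pointwise stabilizer and obtain spectral bounds at densities down to $e^{-cd}$. They point to $S_{d/2}\times S_{d/2}$ as an obstacle to going below $2^{-d}$. In our setting their range corresponds to $n\le cd$, while Question (∗) is nontrivial up to $n\asymp d\log d$. We restrict to stabilizers of partitions and cover the whole range, without hypercontractivity.

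Three remarks delimit our results.

1. *(Computation)* The bounds are statistical. The learners in the upper bounds need not be efficient.
2. *(Feature distribution)* We assume exchangeability, which includes all i.i.d. features. Without it, unlabeled data may already identify the features.
3. *(Constants)* The constants do not depend on the dimension, the distribution or the target. They are large, and we have not optimized them.

### 1.3 Summary of contributions and organization

- Section 2 characterizes the optimal equivariant risk for every target, with leading constant one on the approximation error.
- Section 3 treats arbitrary classes and then two specific settings: sublinear sample sizes and translation-invariant targets.
- Section 4 covers learners that are also equivariant under sign changes.

All proofs are in Appendix A.

### 1.4 Notation

We assume $d\ge3$ and $n\ge1$, and write $[d]=\{1,\dots,d\}$. Logarithms are natural. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ are absolute. The groups of all permutations and of even permutations of a set $B$ are $\mathrm{Sym}(B)$ and $\mathrm{Alt}(B)$, and $S_d=\mathrm{Sym}([d])$. The density of a subset $A$ of a finite group $G$ is $|A|/|G|$. Permutations act on points by $(\pi x)_i=x_{\pi^{-1}(i)}$ and on functions by $(\pi f)(x)=f(\pi^{-1}x)$.

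## 2 Problem Formulation

The feature vector $X\in\mathcal X^d$ has an exchangeable law $D$. The label is $Y\in\{0,1\}$, and the target is $f(x)=\mathbb P(Y=1\mid X=x)$. We assume only that $f$ is measurable. Norms of functions are taken in $L^2(D)$, on which $S_d$ acts unitarily.

**Definition 2.1 (Equivariant risk).** A possibly randomized learner maps examples $(x_t,y_t)_{t\le n}$ to a function $\hat f:\mathcal X^d\to[0,1]$. It is *equivariant* if, for every $\pi$, its output on $(\pi x_t,y_t)_{t\le n}$ is distributed as $\pi\hat f$. We write $R_n(f)$ for the infimum of $\mathbb E\|\hat f-f\|^2$ over equivariant learners given $n$ i.i.d. examples.

The learner may be designed with knowledge of $f$ and $D$, so $R_n(f)$ isolates the price of symmetry. For a $\{0,1\}$-valued target, rounding shows that the best misclassification rate lies between $R_n(f)$ and $4R_n(f)$.

**Definition 2.2 (Aggregation error).** Let $P$ be a partition of $[d]$ with no block of size two. Put
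$$G_P=\prod_{B\in P}\mathrm{Sym}(B),\qquad H_P=\prod_{B\in P}\mathrm{Alt}(B),\qquad \kappa(P)=\log\frac{d!}{\prod_{B\in P}|B|!}.$$
Let $f_P$ be the average of $\pi f$ over $\pi\in H_P$. This is the orthogonal projection of $f$ onto the $H_P$-invariant functions. The *aggregation error* at cost $K\ge 0$ is
$$\Delta_f(K)=\min\{\|f-f_P\|^2:\ \kappa(P)\le K\}.$$

A single block costs zero. Isolating $k$ features costs at most $k\log d$, and forming $q$ groups costs at most $d\log q$. The partition into singletons gives $\Delta_f(d\log d)=0$. For binary features, the definition reduces to the usual practice of summing the features in each group.

**Proposition 2.3.** If $\mathcal X=\{0,1\}$, then $f_P(X)$ is the conditional expectation of $Y$ given the block sums $\sum_{i\in B}X_i$, $B\in P$.

For real features, $f_P$ depends on the multiset of values in each block and on one orientation bit per block. This bit cannot be dropped. Under the standard Gaussian law, the indicator of $\prod_{i<j}(x_i-x_j)>0$ has only two relabelings, yet every transposition flips its value.

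### 2.1 The optimal learning curve

Our main result answers Question (∗).

**Theorem 2.4.** For every exchangeable $D$, every target $f$, every $n$ and every $K>0$,
$$\Big(1-\frac{Cn}{K}\Big)\Delta_f(K)\ \le\ R_n(f)\ \le\ \Delta_f(K)+\frac{4K+2}{n}.$$
The lower bound also holds for the worst-case risk of any learner on the class $\{\pi f:\pi\in S_d\}$, even if it chooses its $n$ query points adaptively.

To read this as a sample complexity, let $N(\varepsilon)$ be the least $n$ with $R_n(f)\le\varepsilon$, and let $K(\varepsilon)$ be the least $K$ with $\Delta_f(K)\le\varepsilon$. For every $\eta\in(0,1)$,
$$c\,\eta\,K\big((1+\eta)\varepsilon\big)\ \le\ N(\varepsilon)\ \le\ \Big\lceil\frac{4K((1-\eta)\varepsilon)+2}{\eta\varepsilon}\Big\rceil .$$
The accuracy changes only by a factor $1\pm\eta$. The theorem therefore covers weak learning, where the goal is a small constant improvement over a trivial predictor, as well as accurate learning.

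### 2.2 Concentration of orbits

Definition 2.2 makes sense for a vector $v$ in any unitary representation of $S_d$. The lower bound comes from the following inequality.

**Theorem 2.5.** Let $v,w$ be vectors in a unitary representation of $S_d$, and let $A\subseteq S_d$ have density at least $e^{-m}$. For $\pi$ uniform on $A$ and every $K>0$,
$$\mathbb E\|\pi v-w\|^2\ \ge\ \Big(1-\frac{C(m+1)}{K}\Big)\Delta_v(K).$$

This in turn rests on a spectral gap. Fix $b_0=\lceil e^{100}\rceil$ and $\delta=1/(4\log b_0!)$. Call a partition *admissible* if each block has size $1$ or at least $b_0$. For admissible $P$, call a probability measure $\mu$ on $G_P$ *spread* if
$$\mu(gG_{P'})\le [G_P:G_{P'}]^{-(1-\delta)}$$
for every $g\in G_P$ and every admissible refinement $P'$ of $P$.

**Theorem 2.6.** There is an absolute $\gamma>0$ with the following property. If $\mu$ is spread on $G_P$ and $\rho$ is an irreducible unitary representation of $G_P$ of dimension greater than one, then
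$$\|\mathbb E_{\pi\sim\mu}\,\rho(\pi)\|_{\mathrm{op}}^2\le1-\gamma .$$

The proof supposes that a vector is nearly fixed by $\mu$. A shattering argument produces many disjoint triples of features that can be rotated independently with little effect on the vector. Boundedly many relabelings of these triples form an expander, which makes the vector nearly symmetric on most of one block. Its asymmetry is then concentrated on the few remaining features, and a spread measure cannot preserve such a concentration.

## 3 Risk Analysis

We now allow the target to be an unknown member of a class $\mathcal F$. A sequential learner outputs $\hat f_t$ after $t-1$ examples, and its cumulative risk is $\sum_{t\le n}\mathbb E\|\hat f_t-f\|^2$. Let $M_n(\mathcal F)$ be the minimax cumulative risk over all learners, and $M_n^{\mathrm{eq}}(\mathcal F)$ the same quantity over equivariant learners. With noisy labels, the price of equivariance is additive and has a formula that is tight at every accuracy.

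**Theorem 3.1.** For every nonempty class $\mathcal F$ of targets with values in $[1/4,3/4]$,
$$1+M_n^{\mathrm{eq}}(\mathcal F)\ \asymp\ 1+M_n(\mathcal F)+\sup_{f\in\mathcal F}\ \min_P\big\{n\|f-f_P\|^2+\kappa(P)\big\}.$$

We next specialize Theorem 2.4 to two settings.

**Sublinear sample sizes.** A partition of small cost must have one very large block. Some form of sparsity is therefore necessary.

**Theorem 3.2.** Suppose $n\le cd$ and $R_n(f)\le\varepsilon$. Then there is a set $J$ of at most $Cn/\log(d/n)$ features such that $f$ is within squared distance $2\varepsilon$ of an $\mathrm{Alt}([d]\setminus J)$-invariant function.

For binary features, the approximating function depends only on $x_J$ and the sum of the other features. Conversely, Theorem 2.4 shows that a function of this form can be learned to error $\varepsilon$ from $O((1+|J|\log d)/\varepsilon)$ examples. Hence logarithmically many examples suffice at every fixed accuracy exactly when the target is approximately symmetric outside a bounded set. This is a robust version of the theorem of Chakraborty et al. (2012).

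**Translation-invariant targets.** A convolutional network with circular padding and global pooling computes a function that is invariant under a transitive group of feature permutations.

**Theorem 3.3.** (i) If $f$ is invariant under a transitive subgroup of $S_d$, then
$$\big(1-C\sqrt{n/d}\big)\,\Delta_f(0)\le R_n(f)\le\Delta_f(0)+2/n.$$

(ii) Let $D$ be uniform on $\{\pm1\}^d$, and let $f$ be the indicator of $\sum_{i\in\mathbb Z_d}x_ix_{i+1}>0$. As $d\to\infty$, we have $R_n(f)\to1/4$ if $n=o(d\log d)$, and $R_n(f)\to0$ if $n=\omega(d\log d)$.

By (i), with $o(d)$ binary images no equivariant learner asymptotically improves on counting pixels, for *any* translation-invariant target. Part (ii) shows that a filter of width two already reaches the top of the possible range.

## 4 Learners with Sign Symmetry

The Lasso, and Adam or AdaGrad with a symmetric i.i.d. initialization, are also equivariant under changing the signs of features. Suppose that $D$ is a law on $\mathbb R^d$ invariant under signed permutations, and define $R_n^\pm$ using this larger group.

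Replace the groups $H_P$ by all conjugates of groups $LH_P$, where $L\le\{\pm1\}^d$ is a group of sign changes normalized by $H_P$. Give such a group the cost $\kappa(P)+\log(2^d/|L|)$, and let $f_P$ be replaced by the average of $f$ over it.

**Theorem 4.1.** With these replacements, Theorems 2.4, 2.5 and 3.1 hold for the group of signed permutations. Moreover, suppose that $D$ is uniform on $\{\pm1\}^d$, $n\le cd$ and $R^\pm_n(f)\le\varepsilon$. Then $f$ is within squared distance $2\varepsilon$ of a function of $Cn/\log(d/n)$ features and the parity of the remaining ones.

## 5 Concluding Remarks

For exchangeable features, the statistical price of permutation equivariance is the cost of specifying which features are nearly interchangeable. This holds without a model for the target and at every sample size.

Several questions remain. At a single sample size, our bounds on $N(\varepsilon)$ differ by a factor of order $1/\varepsilon$, which matters when $\varepsilon$ tends to zero. Theorem 3.1 removes this gap only for cumulative risk with noisy labels. It would also be useful to find the best constant in Theorem 2.4, and to treat distributions whose unlabeled data partly identify the features.

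## References

- Abbe, E. and Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
- Aharonov, D., Arad, I., Landau, Z., and Vazirani, U. The detectability lemma and quantum gap amplification. *STOC*, 2009.
- Anshu, A., Arad, I., and Vidick, T. Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B*, 93, 2016.
- Benedek, G. and Itai, A. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 86, 1991.
- Blais, E., Weinstein, A., and Yoshida, Y. Partially symmetric functions are efficiently isomorphism testable. *SIAM J. Comput.*, 44, 2015.
- Bochert, A. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. *Math. Ann.*, 33, 1889.
- Caputo, P., Liggett, T., and Richthammer, T. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.*, 23, 2010.
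- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Chakraborty, S., Fischer, E., García-Soriano, D., and Matsliah, A. Junto-symmetric functions, hypergraph isomorphism and crunching. *CCC*, 2012.
- Chang, M.-C. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 113, 2002.
- Croot, E. and Sisask, O. A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.*, 20, 2010.
- Haussler, D. and Long, P. A generalization of Sauer's lemma. *J. Combin. Theory A*, 71, 1995.
- Haussler, D. and Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25, 1997.
- Janson, S. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.*, 16, 1988.
- Keevash, P. and Lifshitz, N. Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030, 2023.
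- Li, Z., Zhang, Y., and Arora, S. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- Mohamadi, M. A., Li, Z., Wu, L., and Sutherland, D. J. Why do you grok? A theoretical analysis of grokking modular addition. arXiv:2407.12332, 2024.
- Natarajan, B. K. On learning sets and functions. *Machine Learning*, 4, 1989.
- Ng, A. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- Sion, M. On general minimax theorems. *Pacific J. Math.*, 8, 1958.
- Yan, X. and Bien, J. Rare feature selection in high dimensions. *J. Amer. Statist. Assoc.*, 116, 2021.

## A Proof of Theorems and Technical Lemmas

### A.1 Proof of Theorem 2.4

*Lower bound.* If $(X,Y)$ has target $f$, then $(\pi X,Y)$ has feature law $D$ and target $\pi f$. An equivariant learner therefore has the same risk on all the targets $\pi f$. It suffices to bound the risk of an arbitrary learner when $\pi$ is uniform on $S_d$.

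Generate the labels as $Y_t=\mathbf 1\{U_t\le(\pi f)(X_t)\}$, with $U_t$ independent and uniform on $[0,1]$. Condition on all randomness other than $\pi$. The output is then determined by the label sequence $y\in\{0,1\}^n$, even with adaptive queries. The label sequences partition $S_d$ into sets of densities $p_y$. Applying Theorem 2.5 to each nonempty set, the conditional risk is at least
$$\sum_y p_y\Big(1-\frac{C(\log(1/p_y)+1)}{K}\Big)\Delta_f(K)\ \ge\ \Big(1-\frac{C(n\log2+1)}K\Big)\Delta_f(K).$$

*Upper bound.* Suppose $P$ has $q$ blocks, and let $\mathcal G$ be the orbit of $f_P$. Since $e^{\kappa(P)}\ge q!\ge2^{q-1}$, we have $|\mathcal G|\le 2^qe^{\kappa(P)}\le2e^{2\kappa(P)}$.

Let $\hat f_t$ be the average of $g\in\mathcal G$ with weights proportional to $\exp(-\frac12\sum_{s<t}(Y_s-g(X_s))^2)$. This learner is equivariant. Square loss on $[0,1]$ is $\frac12$-exp-concave, so its regret against every member of $\mathcal G$ is at most $2\log|\mathcal G|$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Taking expectations gives
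$$\sum_{t\le n}\mathbb E\|\hat f_t-f\|^2\le n\|f-f_P\|^2+4\kappa(P)+2. \tag{1}$$
Output $\frac1n\sum_t\hat f_t$ and use convexity. ∎

### A.2 Proof of Proposition 2.3

In a block of size at least three, two coordinates of a binary vector agree. Composing with their transposition changes the parity of a permutation without changing the image of the vector. Thus $H_P$ and $G_P$ have the same orbits on $\{0,1\}^d$, namely the level sets of the block sums. An exchangeable law is uniform on each such set. ∎

### A.3 Proof of Theorem 2.5

We first prove a version with a constant-factor loss.

**Lemma A.1.** There is an absolute $C_0\ge1$ with the following property. Suppose $A\subseteq S_d$ has density at least $e^{-m}$ and $\|\sigma v-u\|^2\le\varepsilon$ for all $\sigma\in A$. Then some $P$ satisfies $\kappa(P)\le C_0(m+1)$ and $\|v-v_P\|^2\le C_0\varepsilon$.

*Proof.* If $d<b_0$, take singletons. Otherwise choose an admissible $P$ and $g\in S_d$ maximizing
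$$e^{-\delta\kappa(P)}\,|A\cap gG_P|/|G_P|.$$
Comparison with the one-block partition gives $\kappa(P)\le m/\delta$. Comparison with refinements of $P$ shows that the uniform measure $\mu$ on $g^{-1}A\cap G_P$ is spread.

Since $H_P$ is normal in $G_P$, the map $v\mapsto v_P$ commutes with $G_P$. One-dimensional representations of $G_P$ are trivial on $H_P$. Hence $v'=v-v_P$ lies in a sum of irreducibles of dimension greater than one. For $\sigma\sim\mu$, Theorem 2.6 gives
$$\gamma\|v'\|^2\le\mathbb E\|\sigma v'-\mathbb E\sigma v'\|^2\le\mathbb E\|\sigma v-\mathbb E\sigma v\|^2\le\mathbb E\|\sigma v-g^{-1}u\|^2\le\varepsilon.\qquad∎$$

We remove the loss with the sampling argument of Croot and Sisask (2010). We may assume $w=\mathbb E\pi v$, since this choice minimizes $r=\mathbb E\|\pi v-w\|^2$.

Fix an integer $k\ge1$. Let $\mathcal A$ be the set of tuples in $A^k$ with $\|\frac1k\sum_i\pi_iv-w\|^2\le2r/k$. The mean of this squared norm over $A^k$ is $r/k$. By Markov's inequality, $\mathcal A$ has density at least $e^{-km}/2$ in $S_d^k$. By averaging, there is $(\tau_1,\dots,\tau_k)\in S_d^k$ such that
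$$A'=\{\sigma:(\sigma^{-1}\tau_1,\dots,\sigma^{-1}\tau_k)\in\mathcal A\}$$
has density at least $e^{-km}/2$.

Every $\sigma\in A'$ satisfies $\|\sigma w-\frac1k\sum_i\tau_iv\|^2\le2r/k$. Lemma A.1, applied to $w$, gives a partition with $\kappa(P)\le2C_0k(m+1)$ and $\|w-w_P\|^2\le2C_0r/k$. For each $\pi$, the vector $\pi^{-1}w_P$ is invariant under $H_{\pi^{-1}P}$, and $\pi^{-1}P$ has the same cost as $P$. Therefore
$$\Delta_v(\kappa(P))\le\mathbb E\|\pi v-w_P\|^2=r+\|w-w_P\|^2\le(1+2C_0/k)\,r.$$

Take $C=8C_0^2$ and $k=\lfloor K/(2C_0(m+1))\rfloor$. If $k=0$, the claim is trivial. Otherwise $\kappa(P)\le K$ and $2C_0/k\le C(m+1)/K$, and the claim follows. ∎

### A.4 Proof of Theorem 2.6

We use two known facts about a multigraph on a vertex set $U$, whose Laplacian has second smallest eigenvalue $\lambda$.

- *Cheeger's inequality.* If all degrees are at most $q$, and at least $h|S|$ edges leave every $S$ with $|S|\le|U|/2$, then $\lambda\ge h^2/(2q)$.
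- *Aldous' spectral gap* (Caputo et al., 2010). Let $\tau_e$ be the transposition of the endpoints of $e$. In every unitary representation of $\mathrm{Sym}(U)$, with $V_0$ the subspace of invariant vectors,
$$\sum_e\|\tau_eu-u\|^2\ge2\lambda\,\mathrm{dist}(u,V_0)^2. \tag{2}$$
Their theorem concerns the regular representation, which contains every irreducible one.

We also need two lemmas. The first is the counting form of Natarajan's lemma (Natarajan, 1989; Haussler & Long, 1995). Let $A$ be a finite family of functions on a finite set $W$. A *box* consists of a set $I\subseteq W$ and an unordered pair of distinct values for each $i\in I$. It is *shattered* if all $2^{|I|}$ choices of values occur as restrictions of members of $A$.

**Lemma A.2.** The family $A$ shatters at least $|A|$ boxes.

*Proof.* Induct on $|W|$, the case $W=\emptyset$ being clear. Fix $i\in W$, and let $A'$ be the set of restrictions to $W\setminus\{i\}$. Let $A_{\{a,b\}}$ consist of those restrictions that extend by both $a$ and $b$. Since $s\le1+\binom s2$, we have $|A|\le|A'|+\sum|A_{\{a,b\}}|$. The family $A$ shatters every box shattered by $A'$. It also shatters every box shattered by $A_{\{a,b\}}$, extended by $\{a,b\}$ at $i$. These boxes are all distinct. ∎

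For a triple $T$, let $Q_T$ be the projection onto the orthogonal complement of the $\mathrm{Alt}(T)$-invariant vectors. Suppose $\mathrm{Sym}(B)$ acts as a sum of copies of one irreducible representation of dimension greater than one. The operator $\sum_{T\subseteq B}Q_T$ is central, so it is a scalar $z$. Moreover $z>0$, because 3-cycles generate $\mathrm{Alt}(B)$. For a unit vector $v$, define a probability vector on $B$ by
$$\nu_v(i)=\frac1{3z}\sum_{T\ni i}\|Q_Tv\|^2 .$$
It satisfies $\nu_{\sigma v}(\sigma i)=\nu_v(i)$ whenever $\sigma$ preserves $B$.

**Lemma A.3.** For unit vectors $u,v$, we have $\|\nu_u-\nu_v\|_1\le2\|u-v\|$. For $J\subseteq B$, the projection of $v$ onto the $\mathrm{Alt}(B\setminus J)$-invariant vectors has squared norm at most $3\nu_v(J)$.

*Proof.* By Cauchy–Schwarz,
$$\|\nu_u-\nu_v\|_1\le\frac1z\sum_T\|Q_T(u-v)\|\,\|Q_T(u+v)\|\le\|u-v\|\,\|u+v\|.$$
Let $w$ be the projection in the second claim. Then $Q_Tw=0$ unless $T$ meets $J$, so
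$$\|w\|^2=\langle w,v\rangle=\frac1z\sum_{T\cap J\ne\emptyset}\langle Q_Tw,Q_Tv\rangle\le\|w\|\sqrt{3\nu_v(J)}.\qquad∎$$

**Reduction.** Suppose a unit vector $v$ satisfies $\|\mathbb E_\mu\pi v\|^2>1-\gamma$, and put $\eta=\sqrt{8\gamma}$. We derive a contradiction when $\eta$ is a small absolute constant.

Write $\rho=\bigotimes_B\rho_B$. Call a block *active* if $\dim\rho_B>1$. There is at least one active block, and each has size at least $b_0$. Let $W$ be their union and $G$ the product of their symmetric groups. The other blocks contribute only a sign to $\rho$.

We have $\mathbb E\|\pi v-\mathbb E\pi v\|^2<\gamma$. So there is an event of probability at least $1/4$ on which this squared norm is at most $2\gamma$ and the sign is constant. Condition on that event, fix $\pi_0$ in it, and let $\sigma\in G$ be the restriction of $\pi_0^{-1}\pi$ to $W$. Let $A$ be the support of $\sigma$.

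The function $\ell(g)=\|gv-v\|$ on $G$ is subadditive and satisfies $\ell(g^{-1})=\ell(g)$. It is at most $\eta$ on $A$. For $g\in G$ and subsets $U,U'$ of an active block of size $b$, spreadness gives
$$\mathbb P(\sigma=g)\le4|G|^{-(1-\delta)},\qquad \mathbb P(\sigma U=U')\le8\binom b{|U|}^{-(1-\delta)}. \tag{3}$$
For the first bound, refine the active blocks into singletons. For the second, split the block into $U$ and its complement, and break any part smaller than $b_0$ into singletons. This refinement has index $s\binom b{|U|}$ for some $s\le(b_0!)^2$. The event is a union of at most $s$ cosets, and $s^\delta\le2$.

**Step 1: many independent rotations.** We find an active block $B$, of size $b$, containing at least $b/15$ disjoint triples $T_a$ such that
$$\ell\le16\eta\quad\text{on }\prod_a\mathrm{Alt}(T_a). \tag{4}$$
The construction is a simultaneous version of the commutator argument of Bochert (1889).

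Give each point of $W$ a weight equal to the logarithm of its block size. Let $\Lambda$ be the total weight, so that $|W|\le\Lambda/100$. The inequality $r!\ge b^re^{-b}$ gives $e^{0.99\Lambda}\le|G|\le e^\Lambda$. By (3), $A$ has density at least $e^{-0.01\Lambda}$, and so $|A|\ge e^{0.98\Lambda}$.

Among boxes whose values at $i$ lie in the block of $i$, at most $2^{|W|}e^{\Lambda/2}\le e^{0.51\Lambda}$ have weight below $\Lambda/4$. By Lemma A.2, $A$ shatters a box $(\{a_i,a_i'\})_{i\in I}$ with $I$ of weight at least $\Lambda/4$. These $2|I|$ values are distinct, because members of $A$ are injective.

Put $R=\{a_i:i\in I\}$, and write $a'$ for the partner of $a\in R$. For $S\subseteq R$, choose $\sigma_S\in A$ taking the value $a_i'$ at $i$ when $a_i\in S$, and $a_i$ otherwise. Then $g_S=\sigma_S\sigma_\emptyset^{-1}$ has $\ell(g_S)\le2\eta$. On $R$ it agrees with the product of swaps $\tau_S=\prod_{a\in S}(a\ a')$.

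The subgroup of $G$ supported on $R$ has at least $e^{\Lambda/4-|W|}\ge e^{0.24\Lambda}$ elements. One of its left cosets contains at least $e^{0.23\Lambda}$ members of $A$. Hence at least that many of its elements have $\ell\le2\eta$. On the other hand, at most $2^{|W|}e^{\Lambda/5}\le e^{0.21\Lambda}$ elements of $G$ move less than a fifth of every block. So some $h$ supported on $R$ has $\ell(h)\le2\eta$ and moves at least $b/5$ points of some block $B$ of size $b$.

Choose alternate points along the cycles of $h$ in $B$. This gives $S_0\subseteq R\cap B$ with $|S_0|\ge b/15$ and $h(S_0)\cap S_0=\emptyset$. The triples $T_a=\{a,a',h(a)\}$, $a\in S_0$, are disjoint. Since $h$ is supported on $R$, every $S\subseteq S_0$ satisfies
$$g_Shg_S^{-1}h^{-1}=\tau_S\,h\tau_Sh^{-1}=\prod_{a\in S}(a\ a')(h(a)\ a').$$
The right side applies a fixed 3-cycle on each $T_a$ with $a\in S$, and it has $\ell\le8\eta$. Every element of $\prod_a\mathrm{Alt}(T_a)$ is a product of two such elements. This proves (4).

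**Step 2: an expander of triples.** Say that a triple *crosses* $U\subseteq B$ if it meets both $U$ and $B\setminus U$. Fix an integer $s\in[b/20,19b/20]$.

Include each point of $B$ in a random set independently with probability $p=s/b$. Each $T_a$ crosses this set with probability $3p(1-p)\ge1/8$, independently of the others. By Hoeffding's inequality, fewer than $b/240$ of them cross it with probability at most $e^{-b/1920}$. The set has size exactly $s$ with probability at least $1/(b+1)$. So at most a fraction $(b+1)e^{-b/1920}$ of the $s$-sets have fewer than $b/240$ crossings.

By (3), for a fixed $s$-set $U$, the probability that fewer than $b/240$ of the triples $\sigma^{-1}T_a$ cross $U$ is at most
$$8\cdot2^{\delta b}(b+1)e^{-b/1920}\le e^{-b/4000}.$$
Take $t=4000$ independent copies of $\sigma$ and apply a union bound over $U$. We obtain $t$ families of disjoint triples such that
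$$\mathrm{cut}(U)\ge b/240\quad\text{whenever }b/20\le|U|\le19b/20,$$
where $\mathrm{cut}(U)$ counts crossing triples in all the families. By conjugation, each family satisfies (4) with $18\eta$ in place of $16\eta$.

We now use the standard pruning argument for expanders. Let $J\subseteq B$ be a largest set with $|J|\le19b/20$ and $\mathrm{cut}(J)\le|J|/240$. Then $|J|<b/20$. Put $B'=B\setminus J$. For nonempty $U\subseteq B'$ with $|U|\le|B'|/2$, maximality gives $\mathrm{cut}(J\cup U)>(|J|+|U|)/240$. A triple that crosses $J\cup U$ and meets $J$ also crosses $J$. So more than $|U|/240$ triples contained in $B'$ cross $U$.

Keep only the triples contained in $B'$, and replace each by its three edges. The resulting multigraph has degrees at most $2t$. By Cheeger's inequality, its Laplacian gap is at least an absolute constant.

**Step 3: approximate symmetry on $B'$.** List the retained triples $T_1,\dots,T_N$ family by family. Put $u_0=v$, $u_j=(1-Q_{T_j})u_{j-1}$ and $u=u_N$. The projections of one family together average over a group on which $\ell\le18\eta$. Telescoping gives $\|u-v\|\le18t\eta$.

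The next estimate is the detectability lemma (Aharonov et al., 2009), with the proof of Anshu et al. (2016). We have $Q_{T_j}u_j=0$. For $l>j$, step $l$ does not increase $\|Q_{T_j}\cdot\|$ if $T_l\cap T_j=\emptyset$, since the projections commute. Otherwise it increases this norm by at most $\|u_l-u_{l-1}\|$. Each triple meets at most $3t$ others, so
$$\sum_j\|Q_{T_j}u\|^2\le9t^2\sum_l\|u_l-u_{l-1}\|^2=9t^2(1-\|u\|^2)=O(\eta). \tag{5}$$

Let $e\subset T$ and $e'\subset T'$ be edges with a common vertex. The groups $\mathrm{Alt}(T)$ and $\mathrm{Alt}(T')$ generate $\mathrm{Alt}(T\cup T')$, which contains $\tau_{e'}\tau_e$ and has order at most 60. A 3-cycle on $T$ moves $u$ by at most $2\|Q_Tu\|$. Therefore
$$\|\tau_eu-\tau_{e'}u\|\le120\,(\|Q_Tu\|+\|Q_{T'}u\|). \tag{6}$$

For each vertex $i$, choose an edge $e_i$ at $i$ and put $y_i=\tau_{e_i}u$. Degrees are bounded, so (5) and (6) give $\sum_{\text{edges }ij}\|y_i-y_j\|^2=O(\eta)$. The Laplacian gap then gives $\sum_i\|y_i-y\|^2=O(\eta)$, where $y$ is the mean of the $y_i$. Using (6) again,
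$$\sum_e\|\tau_eu-y\|^2=O(\eta).$$

Put $u_\pm=(u\pm y)/2$. Each $\tau_e$ is a unitary involution, so $\|\tau_eu_\pm\mp u_\pm\|\le\|\tau_eu-y\|$. Apply (2) to $u_+$. Apply it also to $u_-$, in the representation twisted by the sign character. Both vectors are within $O(\sqrt\eta)$ of $\mathrm{Alt}(B')$-invariant vectors. The same then holds for $u=u_++u_-$, and hence for $v$. Lemma A.3 yields
$$3\nu_v(J)\ge1-O(\sqrt\eta). \tag{7}$$

**Step 4: the asymmetry cannot concentrate on $J$.** Let $U\subseteq B$ have size $s$ with $1\le s\le b/2$. An $s$-set $U'$ is determined by $U'\setminus U$ and $U\setminus U'$. So the number of $s$-sets with $|U'\setminus U|\le s/100$ is at most
$$(100eb/s)^{s/50}\le(b/s)^{s/4}\le\binom bs^{1/4}.$$
By (3), $\sigma U$ is such a set with probability at most $8b^{-1/2}\le1/2$. Hence $\mathbb E|\sigma U\setminus U|\ge|U|/200$.

The level set $U_r=\{i:\nu_v(i)>r\}$ has size at most $b/2$ when $r\ge2/b$. By Lemma A.3 and the layer-cake formula,
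$$2\eta\ge\mathbb E\sum_i|\nu_v(i)-\nu_v(\sigma i)|\ge\int_{2/b}^\infty\mathbb E|\sigma U_r\setminus U_r|\,dr\ge\frac1{200}\sum_i\Big(\nu_v(i)-\frac2b\Big)_+ .$$
Since $|J|<b/20$, we get $\nu_v(J)\le1/10+400\eta$. This contradicts (7) when $\eta$ is a small absolute constant. ∎

### A.5 Proof of Theorem 3.1

Write $\Psi(f)=\min_P\{n\|f-f_P\|^2+\kappa(P)\}$, and let $Z$ denote the $n$ examples. For a finitely supported random target $\theta$ with values in $[1/4,3/4]$, let $\mathcal B$ be the Bayes cumulative risk. The chain rule writes the mutual information $I(\theta;Z)$ as the sum over $t$ of the expected Bernoulli divergence between $\theta(X_t)$ and its posterior mean. For $p,q\in[1/4,3/4]$, this divergence lies between $2(p-q)^2$ and $\frac{16}3(p-q)^2$. Thus
$$2\mathcal B\le I(\theta;Z)\le\tfrac{16}3\mathcal B. \tag{8}$$

*Lower bound.* Clearly $M_n^{\mathrm{eq}}\ge M_n$. Fix $f\in\mathcal F$ and take the target $\pi f$ with $\pi$ uniform. By (8), $I=I(\pi;Z)\le\frac{16}3M_n^{\mathrm{eq}}$.

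We bound $I$ from below as in Haussler and Opper (1997). Let $p_\pi$ be the density of $Z$, and let $\pi'$ be an independent copy of $\pi$. Apply the Donsker–Varadhan inequality to the posterior with test function $\frac12\log p_\pi(Z)$, and then apply Jensen's inequality:
$$I\ge-\mathbb E\log\mathbb E_{\pi'}\sqrt{p_{\pi'}(Z)/p_\pi(Z)}\ \ge-\log\mathbb E_{\sigma\in S_d}\,e^{-n\|\sigma f-f\|^2/2}.$$
The last step uses $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-(p-q)^2/2$.

It follows that $\{\sigma:n\|\sigma f-f\|^2\le2(I+1)\}$ has density at least $e^{-I}-e^{-I-1}\ge e^{-I-1}$. Theorem 2.5 with $K=2C(I+2)$ gives $n\Delta_f(K)\le4(I+1)$. Hence $\Psi(f)=O(I+1)$.

*Upper bound.* For a deterministic sequential learner $p$, let $r(p,f)$ be its cumulative risk on $\pi f$, averaged over uniform $\pi$. Permute the data at random, run $p$, and undo the permutation. This gives an equivariant learner with risk $r(p,f)$.

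Deterministic learners with values in $[0,1]$ form a convex, weakly compact subset of an $L^2$ space, with $D$ on features and counting measure on labels. On this set $r(\cdot,f)$ is convex and norm-continuous, hence weakly lower semicontinuous. By the minimax theorem (Sion, 1958), it suffices to bound the Bayes risk when $f$ has a finitely supported prior and $\pi$ is independent and uniform. Independence gives
$$I(f,\pi;Z)\le I(f;Z\mid\pi)+I(\pi;Z\mid f).$$
By (8), the first term is at most $\frac{16}3M_n(\mathcal F)$. By (8) and (1), the second is at most $\frac{16}3(4\sup_f\Psi(f)+2)$. The left inequality in (8) completes the proof. ∎

### A.6 Proof of Theorem 3.2

**Lemma A.4.** If $\kappa(P)<d/3$, then $P$ has a block whose complement has size $k$ with $k\le k\log(d/k)\le\kappa(P)$. (The middle term is zero when $k=0$.)

*Proof.* Every union $U$ of blocks satisfies $\kappa(P)\ge\log\binom d{|U|}$. If no block exceeded $2d/3$, some union would have size $s\in[d/3,d/2]$. This would give $\kappa(P)\ge s\log(d/s)>d/3$. So some block has a complement of size $k<d/3$, and we apply the same bound to that complement. ∎

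Theorem 2.4 with $K=2Cn$ gives a partition with $\kappa(P)\le2Cn$ and $\|f-f_P\|^2\le2\varepsilon$. For small $c$, Lemma A.4 applies and gives $k\le2Cn$. Then $\log(d/k)\ge\frac12\log(d/n)$, so $k\le4Cn/\log(d/n)$. ∎

### A.7 Proof of Theorem 3.3

(i) The upper bound follows from (1) with the one-block partition. Let $v=f-f_{\{[d]\}}$, so that $\|v\|^2=\Delta_f(0)$. Each isotypic component of $v$ belongs to an irreducible representation of dimension greater than one and is fixed by the transitive subgroup. After normalization, its measure $\nu$ is therefore uniform on $[d]$.

If $\kappa(P)\le K<d/3$, apply Lemmas A.4 and A.3 to each component. This gives $\|v_P\|^2\le(3K/d)\|v\|^2$. Hence $\Delta_f(K)\ge(1-3K/d)\Delta_f(0)$ for all $K$. Now use Theorem 2.4 with $K=\sqrt{nd}$.

(ii) The second claim follows from $\Delta_f(d\log d)=0$. For the first, put $F=d^{-1/2}\sum_ix_ix_{i+1}$. The covariance of $F$ and $\sigma F$ is the fraction $s(\sigma)$ of cycle edges that $\sigma$ maps to cycle edges.

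Sums of $O(d)$ uniformly bounded variables with a dependency graph of bounded degree and variance $\Omega(d)$ are asymptotically normal (Janson, 1988). Apply this to linear combinations of $F$ and $\sigma F$, along subsequences on which $s(\sigma)$ converges. Combinations whose variance vanishes tend to zero. The pair is thus asymptotically Gaussian, so $\mathrm{Var}(f)\to1/4$ and, uniformly in $\sigma$,
$$\mathrm{Cov}(f,\sigma f)=\frac{\arcsin s(\sigma)}{2\pi}+o(1)\le\frac{s(\sigma)}4+o(1).$$

Let $b_i$ be the size of the block containing $i$. We have $\kappa(P)\ge\sum_i\log(d/b_i)-d$. If $\kappa(P)=o(d\log d)$, all but $o(d)$ points therefore have $b_i\ge\sqrt d$. For such $i$, a uniform $\sigma\in H_P$ maps $\{i,i+1\}$ to a cycle edge with probability at most $2/(b_i-1)$. Hence $\mathrm{Var}(f_P)=\mathbb E_\sigma\mathrm{Cov}(f,\sigma f)=o(1)$.

Thus $\Delta_f(K)\to1/4$ whenever $K=o(d\log d)$. Choose such a $K$ with $n=o(K)$ and apply Theorem 2.4. The constant predictor $1/2$ gives the matching upper bound. ∎

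### A.8 Proof of Theorem 4.1

The proofs of Theorems 2.4, 2.5 and 3.1 use three properties of the groups $H_P$: the family and its costs are invariant under conjugation, a group of cost $K$ has index at most $2e^{2K}$, and Lemma A.1 holds. The first two are immediate in the signed setting. We prove the third.

Let $A$ be a set of signed permutations of density at least $e^{-m}$, with $\|\sigma v-u\|^2\le\varepsilon$ on $A$. By averaging over left cosets, the elements with $\|\sigma v-v\|^2\le4\varepsilon$ have density at least $e^{-m}$ in every subgroup.

For the subgroup $S_d$, Lemma A.1 gives $P$ with $\kappa(P)=O(m+1)$ and $\|v-v_P\|^2=O(\varepsilon)$. For the subgroup of sign changes and a suitable absolute $C_1$, it follows that
$$A'=\{s\in\{\pm1\}^d:\|sv_P-v_P\|^2\le C_1\varepsilon\}$$
has density at least $e^{-m}$. This set is invariant under conjugation by $H_P$.

Chang's lemma (Chang, 2002) states that the characters with mean at least $1/2$ on a subset of $\{\pm1\}^d$ of density at least $e^{-m}$ span a space of dimension $O(m+1)$ over $\mathbb F_2$. Let $L$ be the common kernel of these characters for $A'$. It is normalized by $H_P$, and $\log(2^d/|L|)=O(m+1)$.

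Decompose $v_P$ into eigenvectors of the sign changes. A component $w$ not fixed by $L$ satisfies $\mathbb E_{s\in A'}\|sw-w\|^2\ge\|w\|^2$. These components therefore have total squared norm at most $C_1\varepsilon$. The average of $v_P$ over $L$ is thus $LH_P$-invariant and within squared distance $O(\varepsilon)$ of $v$. This proves the signed form of Lemma A.1.

For the last claim, argue as in A.6. We obtain a function within squared distance $2\varepsilon$ of $f$ that is invariant under a sign group $L$ of codimension $O(n)$. The group $L$ is normalized by $\mathrm{Alt}(B)$ for a block $B$ whose complement has size $O(n/\log(d/n))$.

This function is a combination of monomials $\prod_{i\in S}x_i$ with $S\in L^\perp$. Suppose some $S\in L^\perp$ meets $B$ without containing it. Then a 3-cycle in $B$ changes $S$ in exactly two positions, so $L^\perp$ contains a pair in $B$. It then contains every pair in $B$ and has dimension at least $|B|-1$, which is impossible for small $c$. So each monomial contains either all of $B$ or none of it. ∎
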